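# How many nodes are active in the finite element approximation of a state constrained elliptic control problem?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nodes at which the linear finite element approximation of a state constrained elliptic control problem touches the bound. We work in a region where the exact multiplier has a density bounded above and below and the adjoint state lies in $W^{2,\infty}$. On every quasi-uniform mesh in two or three dimensions, the discrete multiplier reproduces the exact one above the length $h^{1/2}|\log h|^{1/4}$. In two dimensions this length cannot be reduced. For smooth data and a bound with nonvanishing Laplacian, all nodes of the region are active on a fine square grid with parallel diagonals. For almost all choices of the diagonals, however, only $h^{-1}$ of these $h^{-2}$ nodes are active and the local control error is of first instead of second order, both up to logarithms. Replacing the bound by its Ritz projection reduces the length to $h$ on every quasi-uniform mesh. We also prove the order $5/4$ that appears in a numerical experiment of Deckelnick and Hinze.

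**Mathematics Subject Classification:** 49M25, 65N30, 65N15

**Keywords:** Elliptic optimal control, state constraints, discrete active set, Lagrange multiplier, local error estimates

## 1 Introduction

This paper asks where the finite element solution of a state constrained control problem touches the bound. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded, convex and smooth. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and put $a(v,w)=(\nabla v,\nabla w)+(v,w)$. For $u\in L^2(\Omega)$, the state $y=\mathcal G(u)\in H^2(\Omega)$ solves $a(y,w)=(u,w)$ for all $w\in H^1(\Omega)$. Given $\alpha>0$, $y_0,u_0\in H^1(\Omega)$ and $b\in W^{2,\infty}(\Omega)$, consider

$$\min_{u\in L^2(\Omega)}\ \frac12\|y-y_0\|^2+\frac\alpha2\|u-u_0\|^2\quad\text{subject to } y=\mathcal G(u),\ y\le b \text{ in }\Omega.\tag{1.1}$$

By [6], a feasible control is optimal exactly if there are $p\in L^2(\Omega)$ and a Radon measure $\mu\ge0$ with

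$$(p,-\Delta w+w)=(y-y_0,w)+\int_{\bar\Omega} w\,d\mu,\qquad p+\alpha(u-u_0)=0,\qquad \int_{\bar\Omega}(b-y)\,d\mu=0\tag{1.2}$$

for all $w\in H^2(\Omega)$ with $\partial_\nu w=0$.

Deckelnick and Hinze [9] discretize (1.1) by linear elements and impose the bound at the nodes $x_j$. The multiplier then becomes $\mu_h=\sum_j\mu_j\delta_{x_j}$. Their Corollary 3.7 shows that $\mu_h$ has little mass away from the support of $\mu$, and in their Example 4.2 it reproduces the structure of $\mu$ well. We ask what happens on the support:

*If $\mu$ has a positive density in a region, how many nodes of that region are active, and on which length scale does $\mu_h$ resemble $\mu$?*

Except in Proposition 4.3, we assume the following.

**(A)** On an open set $D\Subset\Omega$ we have $\mu=m\,dx$ with $0<m_0\le m\le m_1$, and $p\in W^{2,\infty}(D)$.

Then $y=b$ and $p=\alpha(u_0+\Delta b-b)$ in $D$. We fix an open ball $U\Subset D$ and let $N_h$ be the number of *active* nodes in $U$, that is, of nodes with $y_h(x_j)=b(x_j)$. One might expect all nodes in $U$ to be active for small $h$. This turns out to depend on the mesh.

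Earlier work on (1.1) concentrates on global error norms. The control error $O(h^{2-d/2-\epsilon})$ of [9], see also [14], was improved to $O(h|\log h|)$ for a Dirichlet problem by Casas, Mateos and Vexler [7], see also [4]. These estimates give at most first order for the state in the maximum norm, and the survey [3] lists higher order as open. Discrete contact sets have been studied for the second order obstacle problem [5, 16], where Christof and Meyer [8] also showed that the discretization of the obstacle can limit convergence in $L^p$. We know of no corresponding analysis of the discrete active set for (1.1), which is a fourth order problem without a maximum principle. Our argument adapts the local energy method for dead cores [2] to finite elements, using cut-off functions as in [15].

After fixing the discretization in §2, we prove in §3 that on every quasi-uniform mesh with small $h$

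$$|\mu_h(B_r)-\mu(B_r)|\le C\ell_h\,r^{d-1},\qquad N_h\ge c\,\ell_h^{-d},\qquad \ell_h:=h^{1/2}|\log h|^{1/4},$$

for all balls $B_r\subset U$ with $r\ge\ell_h$. Moreover, only near-maximizers of the nodal Ritz error $R_hb-I_hb$ can be active. In §4 we show that this restriction is severe. For $d=2$, smooth $b,u_0$ and $\Delta b\neq0$ on $\bar U$, we obtain on square grids:

| Diagonals | $N_h$ | $\Vert u-u_h\Vert_{L^2(U)}$ |
|---|---|---|
| all parallel | all nodes in $U$ | $O(h^2)$ |
| all but a vanishing fraction of the choices | $h^{-1}$ up to logarithms | $h$ up to logarithms |

We also show that $\ell_h$ is sharp for $d=2$, and sharp up to the logarithm for $d=3$. Heuristically, $y_h$ is a plate pressed against a surface with roughness of height $h^2$. It sags by $\ell^4$ between supports a distance $\ell$ apart, so it rests on peaks about $\sqrt h$ apart.

## 2 Finite element discretization

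We use the setting of [9]. The triangulation of $\Omega$ has mesh size $h$, curved boundary elements and a fixed quasi-uniformity constant $\kappa$. Let $X_h$ be the space of continuous piecewise linear functions with nodal basis $\phi_j$, and put
$$S_j=\operatorname{supp}\phi_j,\qquad \omega_j=\int_\Omega\phi_j\asymp h^d,\qquad w_j=w(x_j).$$
The symbols $I_h$, $P_h$ and $R_h$ denote nodal interpolation, the $L^2$ projection and the $a$-orthogonal projection. The operator $A_h:X_h\to X_h$ is defined by $(A_hv,w)=a(v,w)$. Constants may depend on the data, $D$, $U$ and $\kappa$, but not otherwise on the mesh.

The discrete problem is to minimize
$$J_h(u)=\tfrac12\|y_h-P_hy_0\|^2+\tfrac\alpha2\|u-P_hu_0\|^2$$
subject to $y_h=R_h\mathcal G(u)$ and $y_h(x_j)\le b(x_j)$ for all $j$. By [9, Lemma 2.1], its solution satisfies

$$u_h=A_hy_h,\qquad p_h+\alpha(u_h-P_hu_0)=0,\qquad a(p_h,\phi_j)=(y_h-y_0,\phi_j)+\mu_j,\tag{2.1}$$

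where $p_h\in X_h$, $\mu_j\ge0$, and $\mu_j=0$ at inactive nodes. We use two known facts:

$$\|y-y_h\|+\|p-p_h\|\to0\quad(h\to0),\qquad \|b-R_hb\|_{L^\infty}\le Ch^2|\log h|.\tag{2.2}$$

The first is [9, Theorem 2.3]. It holds along every sequence of meshes, and hence uniformly in the mesh. The second follows from [17], as in [9, (3.16)].

Given $\tilde y_h,\tilde p_h\in X_h$, put
$$v=\tilde y_h-y_h,\qquad e=\alpha^{-1}(p_h-\tilde p_h).$$
Subtracting (1.2) and (2.1) and using $y=b$ in $D$, we find for $S_j\subset D$

$$a(v,\phi_j)-(e,\phi_j)=a(\tilde y_h-b,\phi_j)+\alpha^{-1}(\tilde p_h-p,\phi_j),\tag{2.3}$$

$$\alpha a(e,\phi_j)+(v,\phi_j)=\mu_j-\int\phi_j\,d\mu+(\tilde y_h-b,\phi_j)+a(p-\tilde p_h,\phi_j).\tag{2.4}$$

The following notion measures how well the mesh fits the bound.

**Definition 2.1.** A function $\zeta\in X_h$ is a *corrector of scale* $\ell\ge h$ if
$$|\zeta_j|\le\ell^4\quad(x_j\in D),\qquad |a(I_hb+\zeta-b,\phi_j)|\le\ell^2\omega_j\quad(S_j\subset D).$$

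By (2.2), $R_hb-I_hb$ is a corrector of scale $C\ell_h$ on every mesh.

## 3 Local error analysis

Let $r_0=\frac12\min(1,\operatorname{dist}(U,\partial D))$ and $h<r_0/2$. For a ball $B_r$ with centre in $\bar U$ and $r\le r_0$, write
$$\|w\|_r=r^{-d/2}\|w\|_{L^2(B_r)}.$$
A *cut-off of scale $r$* is a function $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $|D^i\eta|\le Cr^{-i}$ for $i=1,2$.

We say that $v,e\in X_h$ solve the *local system with defect* $\lambda\ge0$ in $B_r$ if there are numbers $m_j$ and a vector field $F$ such that, for all $x_j\in B_r$,

$$|a(v,\phi_j)-(e,\phi_j)|\le\lambda^2\omega_j,\tag{3.1}$$

$$\alpha a(e,\phi_j)+(v,\phi_j)=\mu_j-m_j+(F,\nabla\phi_j),\qquad |F|\le\lambda,\quad \tfrac12m_0\le m_j/\omega_j\le 2m_1,\tag{3.2}$$

$$v_j\ge-\lambda^4,\qquad\text{and}\quad v_j\le\lambda^4\ \text{ if }\mu_j>0.\tag{3.3}$$

The main step is that smallness at one radius passes to the next smaller radius.

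**Lemma 3.1.** *There are $t_0\in(0,1)$ and $K\ge64$ with the following property. Let $0<t\le t_0$ and $Kh\le r\le r_0$, and let $v,e$ solve the local system in $B_r$ with $\lambda\le t^2r$. If*

$$\|e\|_r\le t\,r^2,\qquad \|v\|_r\le t^{3/2}r^4,\tag{3.4}$$

*then (3.4) also holds with $r/8$ in place of $r$.*

*Proof.* Lemma 5.2 in the Appendix gives

$$\|\nabla v\|_{r/2}\le Ct^{5/4}r^3,\qquad \|v\|_{L^\infty(B_{r/4})}\le Ct\,r^4.\tag{3.5}$$

First test (3.2) with $I_h\eta$, where the cut-off $\eta$ equals $1$ on $B_{r/4}$ and is supported in $B_{r/2}$. By (5.1), (3.4) and $\lambda\le r$,

$$\mu_h(B_{r/4})\le Cr^d.\tag{3.6}$$

Now let $\eta$ equal $1$ on $B_{3r/16}$ and be supported in $B_{r/4}$. On each element $T$ we have $|I_h(\eta e)-\eta e|\le C(h/r)\max_T|e|$. Combining this with (3.1), (5.2) and (3.5), we obtain

$$\begin{aligned}\int\eta e^2&\le a(v,I_h(\eta e))+Cr^d\|e\|_r\Big(\frac hr\|e\|_r+\lambda^2\Big)\\
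&\le a(e,I_h(\eta v))+Cr^d\|e\|_r\Big(\frac hr\|e\|_r+\lambda^2+r^{-1}\|\nabla v\|_{r/2}+r^{-2}\|v\|_r\Big)\\
&\le a(e,I_h(\eta v))+C\theta\,t^2r^{d+4},\end{aligned}$$

where $\theta=t^{1/4}+h/r$. By (3.2),

$$\alpha a(e,I_h(\eta v))=\sum_j\eta_jv_j(\mu_j-m_j)-(v,I_h(\eta v))+(F,\nabla I_h(\eta v)).$$

Condition (3.3) gives $v_j\mu_j\le\lambda^4\mu_j$ and $-v_j\le-|v_j|+2\lambda^4$. Hence, by (3.4)–(3.6),

$$\alpha a(e,I_h(\eta v))\le-\sum_j\eta_j|v_j|m_j+C\lambda^4r^d+Ct^3r^{d+8}+C\lambda t^{5/4}r^{d+3}.$$

The last three terms are at most $Ct^3r^{d+4}$. Since $m_j\ge m_0\omega_j/2$, we conclude that

$$\int_{B_{r/8}}(e^2+|v|)\le C\theta\,t^2r^{d+4}.$$

Thus $\|e\|_{r/8}^2\le C\theta t^2r^4$. With the maximum norm bound in (3.5) we also get $\|v\|_{r/8}^2\le C\theta t^3r^8$. It remains to choose $t_0^{1/4}+K^{-1}$ small enough. ∎

**Theorem 3.2.** *Assume (A). There are $C,\ell_0>0$ such that the following holds for every mesh and every corrector $\zeta$ of scale $\ell\le\ell_0$.*

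*(a) For every ball $B_r\subset U$ with $r\ge\ell$,*
$$|\mu_h(B_r)-\mu(B_r)|\le C\ell\,r^{d-1}.$$

*(b) $\|I_hb-y_h\|_{L^\infty(U)}\le C\ell^4$ and $\|p-p_h\|_{L^2(U)}\le C\ell^2$.*

*(c) For all nodes $x_i\in U$ and $x_j$ with $|x_i-x_j|\le\ell$,*

$$(b-y_h)(x_i)\ge\zeta_j-\zeta_i-C\ell^{7/2}|x_i-x_j|^{1/2}.\tag{3.7}$$

*Proof.* Take $\tilde y_h=I_hb+\zeta$ and $\tilde p_h=I_hp$. Only nodal values in $D$ matter here. By (2.3) and (2.4), the local system holds in every $B_{r_0}$ with centre in $\bar U$, with

$$\lambda=C\ell,\qquad F=\nabla(p-I_hp)=O(h),\qquad m_j=\int\phi_j\,d\mu-(\tilde y_h-b+p-I_hp,\phi_j).$$

In particular $|m_j-\int\phi_j\,d\mu|\le C\ell\,\omega_j$. Condition (3.3) holds because $v_j\ge\zeta_j$, with equality at active nodes.

If $\ell_0$ is small, (2.2) shows that (3.4) holds with $r=r_0$ and $t=t_0$. Put $r_*=\max(Kh,\lambda t_0^{-2},16\ell)\asymp\ell$. Repeated use of Lemma 3.1 gives (3.4) for some $r\in[r_*,8r_*)$. Lemma 5.2 then yields, on every ball $B_{4\ell}$ with centre in $\bar U$,

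$$\|e\|_{L^2(B_{4\ell})}\le C\ell^{2+d/2},\qquad |v|\le C\ell^4,\qquad |v(x)-v(x')|\le C\ell^{7/2}|x-x'|^{1/2}.\tag{3.8}$$

Part (b) follows by covering $U$. Part (c) follows from $(b-y_h)(x_i)=v_i-\zeta_i$ and $v_j\ge\zeta_j$.

For (a), choose cut-offs $\psi^-\le\mathbf 1_{B_r}\le\psi^+$ of scale $\ell$ that agree with $\mathbf 1_{B_r}$ at distance more than $\ell/2$ from $\partial B_r$. Let $\Gamma$ be the $3\ell$-neighbourhood of $\partial B_r$. Covering by balls of radius $4\ell$, we get from (3.8)
$$\|e\|_{L^1(\Gamma)}\le C\ell^3r^{d-1},\qquad \|e\|_{L^1(B_r)}\le C\ell^2r^d.$$
Test (3.2) with $I_h\psi^\pm$. On patches where $\psi^\pm\equiv1$ we have $a(I_h\psi^\pm,\phi_j)=\omega_j$, and elsewhere we use (5.1). This gives

$$\Big|\sum_j\psi^\pm_j(\mu_j-m_j)\Big|\le C\big(\ell^{-2}\|e\|_{L^1(\Gamma)}+\|e\|_{L^1(B_r)}+\ell^4r^d+|\Gamma|\big)\le C\ell r^{d-1}.$$

Finally, $|\sum_j\psi_j^\pm m_j-\mu(B_r)|\le C|\Gamma|+C\ell r^d\le C\ell r^{d-1}$. ∎

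The next result bounds $N_h$ from below and shows that a small $N_h$ forces a large error.

**Corollary 3.3.** *Assume (A) and let $h$ be small. Then every ball of radius $C\ell_h$ in $U$ contains a node with $\mu_j>0$, and*

$$N_h\ge c\,\ell_h^{-d},\qquad \|y-y_h\|_{L^\infty(U)}\le Ch^2|\log h|,\qquad cN_h^{-2/d}-Ch^2\le\|p-p_h\|_{L^2(U)}\le C\ell_h^2.$$

*Proof.* Everything except the lower bound for $p-p_h$ follows from Theorem 3.2 with $\zeta=R_hb-I_hb$.

The ball $U$ contains $2N_h$ disjoint balls of radius $\rho=cN_h^{-1/d}$, and at least $N_h$ of them contain no active node. We may assume that $\rho/h$ exceeds a large constant, since otherwise the claim is trivial. On each of these $N_h$ balls, test (3.2) with $I_h\eta$, where $\eta=1$ on $B_{\rho/4}$ and $\operatorname{supp}\eta\subset B_{\rho/2}$. By (5.1), (3.8) and $F=O(h)$,

$$c\rho^d\le C\rho^{-2}\|e\|_{L^1(B_\rho)}+C\ell_h^4\rho^d+Ch\rho^{d-1}.$$

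The last two terms can be absorbed. Summation gives $\|e\|_{L^1(U)}\ge c\rho^2$, and $p_h-p=\alpha e+O(h^2)$ in $U$. ∎

We next give a sufficient condition for all nodes to be active.

**Proposition 3.4.** *Assume (A). Suppose that along a family of meshes with $h\to0$ there are $\tilde p_h\in X_h$ such that, uniformly for $S_j\subset D$, we have $\tilde p_h-p=o(1)$ on $S_j$ and*

$$\alpha a(I_hb-b,\phi_j)+(\tilde p_h-p,\phi_j)=o(h^2)\,\omega_j,\qquad a(\tilde p_h-p,\phi_j)=o(1)\,\omega_j.\tag{3.9}$$

*Then $\mu_j=(1+o(1))\int\phi_j\,d\mu$ uniformly for $x_j\in U$, so all nodes in $U$ are eventually active. The hypothesis holds on arbitrary quasi-uniform meshes if $b$ and $u_0$ are affine on $D$.*

*Proof.* With $\tilde y_h=I_hb$, the local system holds with $F=0$, $\lambda=o(h)$ and $m_j=\int\phi_j\,d\mu+o(1)\omega_j$. Fix $t\le t_0$ and centre the balls at $x_j$. For small $h$, (3.4) holds at $r_0$ and $\lambda\le t^2Kh$. By Lemma 3.1, (3.4) holds for some $r\in[Kh,8Kh)$.

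Inverse estimates give $|e|\le Cth^2$ and $|v|\le Cth^4$ on $S_j$. Thus $|\mu_j-m_j|\le Ct\,\omega_j$ by (3.2), and $t$ is arbitrary.

If $b$ and $u_0$ are affine on $D$, then so is $p$, and we take $\tilde p_h=I_hp$. ∎

For curved bounds, one additional linear solve reduces the resolution length to $h$.

**Theorem 3.5.** *Assume (A), and replace the discrete constraints by $y_h(x_j)\le(R_hb)(x_j)$. Then, on every quasi-uniform mesh with small $h$,*

$$|\mu_h(B_r)-\mu(B_r)|\le Ch\,r^{d-1}\quad(B_r\subset U,\ r\ge h),\qquad \|p-p_h\|_{L^\infty(U)}\le Ch^2.$$

*If $u_0\in H^2(\Omega)$, then also $\|u-u_h\|_{L^2(U)}\le Ch^2$.*

*Proof.* Let $u_h^I$ and $u_h^R$ be the optimal controls of the original and modified discrete problems, and put $\delta=\|R_hb-I_hb\|_{L^\infty}\to0$. Comparison with a constant control shows that both are bounded in $L^2$. Subtracting $\delta$ from either control makes it feasible for the other problem. By strong convexity,

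$$\tfrac\alpha2\|u_h^R-\delta-u_h^I\|^2\le J_h(u_h^R-\delta)-J_h(u_h^I)\le J_h(u_h^R)-J_h(u_h^I-\delta)+C\delta\le C\delta.$$

Hence (2.2) also holds for the modified problem.

Take $\tilde y_h=R_hb$ and $\tilde p_h=I_hp$. Now $v_j\ge0$ and $v_j\mu_j=0$, so the local system holds with $\lambda=Ch$ and $|m_j-\int\phi_j\,d\mu|\le Ch\omega_j$. The proofs of (3.8) and Theorem 3.2(a) therefore apply with $\ell=h$, and an inverse estimate gives $|e|\le Ch^2$ in $U$. The last claim follows from

$$u-u_h=u_0-P_hu_0+\alpha^{-1}(p_h-p).\tag{3.10}$$

∎

## 4 Examples

Assumption (A) can be realized for any smooth $b$ and any $D\Subset\Omega$, with a smooth solution. Take $y=\eta b+(1-\eta)\min b$, where the cut-off $\eta$ equals $1$ near $\bar D$. Take a smooth $m\ge0$ that is supported in $\{\eta=1\}$ and equals $1$ on $D$. For $u_0=-\Delta y+y$ and $y_0=y+m$, the system (1.2) holds with $u=u_0$, $p=0$ and $\mu=m\,dx$.

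Let $d=2$ and consider the grid $k\mathbb Z^2$. Let $\Sigma\subset(\mathbb Z+\frac12)^2$ index, by their centres $kq$, the squares that meet $\bar D$. We cut square $q$ along the direction $(1,\sigma_q)$, where $\sigma_q=\pm1$. The rest of $\Omega$ is triangulated quasi-uniformly and independently of $\sigma$, with $h\asymp k$. All these meshes have the same nodes.

**Theorem 4.1.** *Assume (A), $d=2$, $b,u_0\in C^\infty(\bar\Omega)$ and $\Delta b\ne0$ on $\bar U$. For small $h$ the following holds.*

*(a) If $\sigma\equiv1$, then all nodes in $U$ are active and $\|u-u_h\|_{L^2(U)}\le Ch^2$.*

*(b) For all but a fraction $C|\log h|^{-1/2}$ of the choices of $\sigma$,*

$$c\,h^{-1}|\log h|^{-1/2}\le N_h\le h^{-1}|\log h|^{10},$$
$$c\,h|\log h|^{-10}\le\|u-u_h\|_{L^2(U)}\le Ch|\log h|^{1/2}.$$

*(c) If $0\in U$, then for one of the two choices $\sigma_q=\pm\operatorname{sign}(q_1q_2)$ no node with $0<|x_j|\le c\ell_h$ is active, and $\|y-y_h\|_{L^\infty(U)}\ge ch^2|\log h|$.*

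*Proof.* We index the nodes by $z\in\mathbb Z^2$ and put $g=-\Delta b$. For every $\sigma$, the stiffness matrix is the five-point stencil:
$$(\nabla w,\nabla\phi_z)=4w_z-\sum_{|z'-z|=1}w_{z'}.$$
Let $\epsilon(w)=\operatorname{sign}(w_1w_2)$ for $w\in\{\pm\frac12\}^2$, and $\epsilon(w)=0$ otherwise. A square with corner $z$ contributes $k^2/3$ to $\omega_z$ if its diagonal passes through $z$, and $k^2/6$ otherwise. By Taylor expansion, for $S_z\subset D$,

$$a(b-I_hb,\phi_z)=g(kz)(\omega_z-k^2)+O(k^3),\qquad \omega_z-k^2=\frac{k^2}{12}\sum_q\epsilon(q-z)\sigma_q.\tag{4.1}$$

*Proof of (a).* Here $\omega_z=k^2$, and the patches are translates of one point-symmetric patch. Hence there are constant coefficient differential operators $L_1,L_2$ such that, for smooth $f$,

$$a(I_hf-f,\phi_z)=k^4L_1f(kz)+O(k^5),\qquad (I_hf-f,\phi_z)=k^4L_2f(kz)+O(k^5).$$

So $\zeta=0$ is a corrector of scale $Ch$, and the error bound follows from Theorem 3.2(b) and (3.10). The function
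$$\tilde p_h=I_h\big(p-k^2(\alpha L_1b+L_2p)\big)$$
makes the two expressions in (3.9) of size $O(k^5)$ and $O(k^4)$, respectively. Proposition 3.4 applies.

*The lattice Green function.* Let $G$ be $-\frac14$ times the potential kernel of simple random walk on $\mathbb Z^2$. The five-point stencil maps $G$ to the unit mass at $0$. We have $G(0)=0$ and $G(z)<0$ for $z\ne0$. By [10], see [13, (4)], in complex notation,

$$G(z)=-\frac1{2\pi}\log|z|-c_0+\frac{\operatorname{Re}z^4}{24\pi|z|^6}+O(|z|^{-4}).$$

Its mixed difference, defined for $w\in(\mathbb Z+\frac12)^2$, therefore satisfies

$$\mathcal K(w):=\sum_{w'\in\{\pm1/2\}^2}\epsilon(w')G(w+w')=\frac{w_1w_2}{\pi|w|^4}+O(|w|^{-4}).\tag{4.2}$$

*Proof of (b).* Define

$$\xi_\sigma(z)=\sum_{q\in\Sigma}\mathcal K(z-q)\,g(kq)\,\sigma_q,\qquad \zeta_z=\frac{k^2}{12}\,\xi_\sigma(z).$$

By (4.2), $|\zeta_z|\le Ck^2|\log k|$. The stencil maps $\mathcal K(\cdot-q)$ to $\epsilon(q-\cdot)$, so (4.1) gives $a(I_hb+\zeta-b,\phi_z)=O(k^3)$. Thus $\zeta$ is a corrector of scale $\ell=C\ell_h$, with the same $C$ for all $\sigma$.

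Give $\sigma$ the uniform distribution and let $n=\lceil2\log_2(1/k)\rceil$. Choose a set $W$ of $n$ points of $(\mathbb Z+\frac12)^2$ in $[\sqrt n,3\sqrt n]^2$. By (4.2) and $\Delta b\neq0$, there are constants $\beta,L>0$ such that, for small $k$, $kz\in U$ and $q\in z-W$,

$$2|\mathcal K(z-q)g(kq)|\ge\frac{3\beta}n,\qquad 2|\mathcal K(z'-q)g(kq)|\le\frac\beta n\quad\text{if }|z'-z|>L\sqrt n.\tag{4.3}$$

Partition the nodes in $U$ into at most $C\rho^{-2}$ cells of diameter at most $\rho=\theta\ell|\log k|^{-4}$. Fix a cell $Q$. If $z\in Q$ is active, then (3.7) gives

$$\xi_\sigma(z)\ge\max_Q\xi_\sigma-C\theta^{1/2}|\log k|^{-1}\ge\max_Q\xi_\sigma-\frac\beta n,\tag{4.4}$$

provided the constant $\theta$ is small enough.

Let $z^*(\sigma)$ be the lexicographically first maximizer of $\xi_\sigma$ on $Q$. Except with probability $2^{-n}\le k^2$, one of the $n$ terms $\mathcal K(z-q)g(kq)\sigma_q$ with $q\in z-W$ is negative. Suppose that $z$ is active and that such a $q$ exists, and let $\sigma'$ arise from $\sigma$ by reversing $\sigma_q$. By (4.3) and (4.4),

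$$\xi_{\sigma'}(z)\ge\max_Q\xi_\sigma+\frac{2\beta}n,\qquad \xi_{\sigma'}(z')\le\max_Q\xi_\sigma+\frac\beta n\quad\text{for }z'\in Q,\ |z'-z|>L\sqrt n.$$

Hence $|z^*(\sigma')-z|\le L\sqrt n$. Each of the $n$ possible reversals preserves the distribution of $\sigma$, so

$$\mathbb P(z\text{ is active})\le k^2+n\,\mathbb P\big(|z^*-z|\le L\sqrt n\big).$$

Summing over $z\in Q$, we find that the expected number of active nodes in $Q$ is at most $Cn^2$. Consequently
$$\mathbb E N_h\le Cn^2\rho^{-2}\le Ch^{-1}|\log h|^{19/2}.$$
Markov's inequality gives the upper bound for $N_h$. The other three bounds follow from Corollary 3.3 and (3.10).

*Proof of (c).* Take $\sigma_q=\operatorname{sign}(g(0)q_1q_2)$. Then $g(kz)(\omega_z-k^2)$ equals $k^2|g(0)|/3$ at $z=0$ and vanishes elsewhere. By (4.1), $\zeta_z=\frac13k^2|g(0)|G(z)$ is a corrector of scale $\ell=C\ell_h$.

We have $-G(z)\ge c\log(1+|z|)$. Put $Z=\theta\ell/k$ with $\theta\in(0,1)$. For large $Z$, the function $s^{-1/2}\log(1+s)$ attains its minimum over $[1,Z]$ at $Z$. Using (3.7) with $x_j=0$, we obtain for $1\le|z|\le Z$ and small $k$

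$$(b-y_h)(kz)\ge ck^2\log(1+|z|)-C\ell^{7/2}(k|z|)^{1/2}\ge\Big(\frac{|z|}Z\Big)^{1/2}k^2|\log k|\,\big(c-C\theta^{1/2}\big).$$

Both claims follow once $\theta$ is fixed small enough. ∎

Part (c) shows that, for $d=2$, neither the radius $\ell_h$ nor the state error in Corollary 3.3 can be improved. The logarithmic Ritz error behind this is known from the linear theory, see [1, 12]. We have not tried to optimize the exponent $10$ in (b).

The next example shows that the power of $h$ is also sharp for $d=3$. There the optimal power of the logarithm remains open.

**Example 4.2.** Let $d=3$ and $b=|x|^2$, and assume (A). Near $\bar D$, take the Kuhn triangulation of the cubic grid of width $k$, with space $X_h^0$ and interpolation operator $I_h^0$. Split some of its simplices $T$ at their barycentres $x_T$, and call the new hat functions $\psi_T$.

The gradients $\nabla\psi_T$ are orthogonal to $\nabla X_h^0$, and
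$$\|\nabla\psi_T\|^2=24|T|/k^2,\qquad (\nabla b,\nabla\psi_T)=-\tfrac32|T|.$$
The seven-point stencil of the unsplit mesh is exact for $b$. Hence
$$\tilde y_h=I_h^0b-\frac{k^2}{16}\sum_T\psi_T$$
satisfies $(\nabla(\tilde y_h-b),\nabla\phi_j)=0$ for $S_j\subset D$.

The function $\zeta=\tilde y_h-I_hb$ vanishes at the old nodes and equals $9k^2/16$ at each $x_T$. It is a corrector of scale $C\sqrt k$, with $C$ independent of which simplices are split. Splitting $C(\theta\sqrt k)^{-3}$ simplices suffices to place some $x_T$ within distance $\theta\sqrt k$ of every node in $U$. At the old nodes in $U$, (3.7) then gives
$$b-y_h\ge k^2\big(\tfrac9{16}-C\theta^{1/2}\big)>0$$
for a small constant $\theta$. Only inserted nodes can be active, so $N_h\le Ch^{-3/2}$.

The length $\sqrt h$ is already visible in the computations of [9]. In their Example 4.2, $\Omega=(0,1)^2$, $\alpha=1$, and the constraint is $y\ge b=\min(2x_1+1,2)$. The solution is $u=y=2$, with $p=u_0-2=\max(\frac12-x_1^2,\frac14)$, and

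$$a(p,w)=(2-y_0,w)-\int w\,d\mu,\qquad \int w\,d\mu=\int_{\{x_1=1/2\}}w\,ds+\int_{\{x_1>1/2\}}w\,dx.$$

When $x_1=\frac12$ is not a grid line, their Table 3 shows an experimental order of about $1.25$ for the control, whereas their estimate predicts about $1$. Their computation interpolates $y_0$ and $u_0$. We prove this order for the scheme as defined, with $L^2$ projections.

**Proposition 4.3.** *In this example, on a triangulated square grid of width $k$ with $1/k$ odd and large,*
$$ch^{5/4}\le\|u-u_h\|\le Ch^{5/4}.$$

*Proof.* The function $w_h=y_h-2$ satisfies $A_hw_h=u_h-u$. It minimizes

$$\mathcal J(w):=J_h(2+A_hw)-J_h(2)=\tfrac12\|w\|^2+\tfrac12\|A_hw\|^2+\int w\,d\mu+(R_hp-p,A_hw)$$

over all $w\in X_h$ with $w_j\ge b_j-2$. By duality, $\|R_hp-p\|\le Ch\|p-I_hp\|_{H^1}\le Ch^{3/2}$.

For feasible $w$, the function $W(s)=\int_0^1w(\frac12+s,x_2)\,dx_2$ is nonnegative for $s\ge k/2$. With $L=2\sqrt k$ and $s_*=L^2/(2+2L)\ge k/2$, we therefore have

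$$\int w\,d\mu\ge\Lambda W:=W(0)+\int_0^LW\,ds-(1+L)W(s_*).$$

Let $\tilde W$ be formed in the same way from $\tilde w=\mathcal G(A_hw)$. Then $\|\tilde W''\|_{L^2}\le C\|A_hw\|$ and
$$\|W-\tilde W\|_{L^\infty}\le C\|w-\tilde w\|^{1/2}\|w-\tilde w\|_{H^1}^{1/2}\le Ch^{3/2}\|A_hw\|.$$
The functional $\Lambda$ vanishes on affine functions, so Taylor's formula gives $|\Lambda\tilde W|\le C(L^{5/2}+k^{3/2})\|\tilde W''\|_{L^2}$. Altogether,

$$\mathcal J(w)\ge\tfrac12\|A_hw\|^2-Ch^{5/4}\|A_hw\|.\tag{4.5}$$

Since $\mathcal J(w_h)\le\mathcal J(0)=0$, the upper bound follows.

For the lower bound, choose an odd $\Psi\in C_c^\infty(-1,1)$ with $\Psi\ge0$ on $(0,1)$ and $\Psi(s)=s$ near $0$. Put

$$f(x)=\theta k^2\,\Psi\Big(\frac{x_1-\frac12-\frac k2}{\gamma\sqrt k}\Big).$$

For small $k$, the function $I_hf$ is feasible, because $b-2\le-k$ at the nodes with $x_1<\frac12$. Since $\partial_\nu f=0$, interpolation and inverse estimates give
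$$\|A_hI_hf\|\le C\|f\|_{H^2}\le C_\gamma\theta k^{5/4}.$$
Moreover,

$$\int I_hf\,d\mu=\theta k^{5/2}\Big(-\frac1{2\gamma}+\gamma\int_0^1\Psi\,ds+o(1)\Big).$$

Fixing first $\gamma$ and then $\theta$ small, we obtain $\mathcal J(w_h)\le\mathcal J(I_hf)\le-ck^{5/2}$. Together with (4.5), this yields $\|A_hw_h\|\ge ch^{5/4}$. ∎

## 5 Appendix

**Lemma 5.1.** *Let $h\le r\le1$, and let $\eta$ be a cut-off of scale $r$ such that the closed $2h$-neighbourhood $V$ of its support lies in $\Omega$. Then, for all $j$ and all $v,w\in X_h$,*

$$|a(I_h\eta,\phi_j)|\le Cr^{-2}\omega_j,\tag{5.1}$$

$$|a(I_h(\eta v),w)-a(v,I_h(\eta w))|\le C\|w\|_{L^2(V)}\big(r^{-1}\|\nabla v\|_{L^2(V)}+r^{-2}\|v\|_{L^2(V)}\big),\tag{5.2}$$

$$\|I_h(\eta v)\|_{H^1}^2\le a(v,I_h(\eta^2v))+Cr^{-2}\|v\|_{L^2(V)}^2.\tag{5.3}$$

*Proof.* Only patches $S_j\subset V$ contribute. If $\pi$ is the affine Taylor polynomial of $\eta$ at $x_j$, then $(\nabla\pi,\nabla\phi_j)=0$ and $|\nabla(I_h\eta-\pi)|\le Chr^{-2}$ on $S_j$. This gives (5.1).

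Put $a_{ij}=a(\phi_i,\phi_j)=O(h^{d-2})$. The difference in (5.2) equals $\sum_jw_jc_j$, where

$$c_j=\sum_ia_{ij}(\eta_i-\eta_j)(v_i-v_j)+v_j\big(a(I_h\eta,\phi_j)-\eta_j\omega_j\big).$$

By (5.1), $|c_j|\le Ch^d\big(r^{-1}\|\nabla v\|_{L^\infty(S_j)}+r^{-2}|v_j|\big)$. Inverse estimates and the Cauchy–Schwarz inequality give (5.2). Finally, (5.3) follows from

$$\|I_h(\eta v)\|_{H^1}^2-a(v,I_h(\eta^2v))=-\frac12\sum_{i,j}a_{ij}(\eta_i-\eta_j)^2v_iv_j.$$

∎

**Lemma 5.2.** *Let $64h\le r\le r_0$, and let $v,e\in X_h$ satisfy (3.1) for all $x_j\in B_r$. Put $M=\|v\|_r+r^2\|e\|_r+r^2\lambda^2$. Then*

$$r^2\|\nabla v\|_{r/2}^2\le CM\|v\|_r,\qquad \|v\|_{L^\infty(B_{r/4})}+r^{1/2}[v]_{C^{0,1/2}(B_{r/4})}\le CM.$$

*Proof.* For a cut-off $\eta$ supported in $B_{3r/4}$ and $w\in X_h$, (3.1) gives

$$|a(v,I_h(\eta w))|\le Cr^{d/2-2}M\|w\|_{L^2(B_r)}.\tag{5.4}$$

Take $\eta=1$ on $B_{5r/8}$ and $w=I_h(\eta v)$. Then (5.3) yields the first estimate.

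Next take $\eta=1$ on $B_{5r/16}$ with support in $B_{3r/8}$, and put $\chi=I_h(\eta v)$. By (5.2), (5.4) and the first estimate,

$$\|A_h\chi\|\le Cr^{d/2-2}M,\qquad \|\chi\|_{H^1}^2=(A_h\chi,\chi)\le Cr^{d-2}M^2.$$

We now use the discrete Gagliardo–Nirenberg inequality (compare [11])

$$\|\nabla\chi\|_{L^{2d}}\le C\|\chi\|_{H^1}^{(3-d)/2}\|A_h\chi\|^{(d-1)/2}.\tag{5.5}$$

To verify it, put $\psi=\mathcal G(A_h\chi)$, so that $\chi=R_h\psi$ and $\|\psi\|_{H^2}\le C\|A_h\chi\|$. Standard error and inverse estimates give
$$\|\psi-\chi\|_{H^1}\le Ch\|A_h\chi\|\le C\|\chi\|_{H^1},\qquad \|\nabla(\psi-\chi)\|_{L^{2d}}\le Ch^{(3-d)/2}\|A_h\chi\|.$$
Thus (5.5) follows from the continuous inequality for $\psi$.

For $d=2$ and for $d=3$, (5.5) gives $\|\nabla\chi\|_{L^{2d}}\le Cr^{-1/2}M$. Since $\chi$ is supported in $B_r$ and equals $v$ on $B_{r/4}$, Morrey's inequality completes the proof. ∎
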